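\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,boxed]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{How Private Can a Bipartiteness Tester Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fichtenberger, Gentle, Mukherjee and Sen recently showed that bipartiteness of bounded-degree graphs can be tested with $\widetilde O(\sqrt n)$ queries and $\eps$-differential privacy for $\eps=\widetilde O(1/\sqrt n)$. This value is roughly the probability that the tester sees a given edge. We ask whether that probability is the true limit, and show that it is not. The smallest privacy parameter attainable with $O(\sqrt n)$ queries is $\Theta(\log n/n)$, for both edge and node privacy. More generally, every tester with $q$ queries has $\eps=\Omega(\log n/(n\log(2+q^2/n)))$. Reaching $\eps=O(1/n)$, which is possible by reading the whole graph, therefore costs $n^{1/2+\Omega(1)}$ queries.

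The upper bound comes from a sampler of closed walks whose privacy loss depends on the length of the walk it returns, however much of the graph it explores. The sampler needs no degree bound. It gives a tester for general graphs with at least $m\ge n$ edges that makes the optimal $O(\min\{\sqrt n,n^2/m\})$ queries and is $O(\log(n^2/m)/m)$-edge private on every input.
\end{abstract}

\section{Introduction}

A property tester reads a small part of a graph and releases one bit. When the edges are sensitive, we would like the distribution of that bit to depend very little on any one of them. Differential privacy (DP) makes this precise.

\begin{definition}[Differential privacy \cite{DMNS06}]
Two graphs on $[n]$ are \emph{edge-neighbors} if they differ in one edge, and \emph{node-neighbors} if they differ only in edges at one vertex. An algorithm $\mathcal A$ is $(\eps,\delta)$-edge-DP if $\Pr[\mathcal A(G)\in S]\le e^\eps\Pr[\mathcal A(G')\in S]+\delta$ for all edge-neighbors $G,G'$ and all sets $S$ of outputs. Node-DP is defined in the same way. We omit $\delta$ when it is zero.
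\end{definition}

\begin{definition}[Bipartiteness tester]
A \emph{$\gamma$-tester} accepts bipartite graphs and rejects graphs that are $\gamma$-far from bipartite, in each case with probability at least $2/3$. In the bounded-degree model with degree bound $d$, a graph is \emph{$\gamma$-far} if more than $\gamma dn$ edges must be deleted to make it bipartite. In the general graph model, it is $\gamma$-far if more than a $\gamma$ fraction of its edges must be deleted.
\end{definition}

Fichtenberger, Gentle, Mukherjee and Sen \cite{FGMS26} began the systematic study of private graph testers. They apply randomized response to a known tester and use amplification by subsampling, which charges an edge only for the probability that the tester meets it. For the bipartiteness tester of Goldreich and Ron \cite{GR99}, which makes $q=\widetilde O(\sqrt n)$ queries, they obtain $\eps$-edge-DP for $\eps\ge\log(1+12q/n)$.

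An analysis of that kind cannot go below $1/\sqrt n$. Every tester needs $\Omega(\sqrt n)$ queries \cite{GR02}, so on some input it reads some adjacency-list entry with probability $\Omega(1/\sqrt n)$. In contrast, an algorithm that reads the entire graph can add Laplace noise to the distance from bipartiteness and reach $\eps=O(1/n)$. This leads to our question.

\begin{quote}
\emph{What is the smallest $\eps$ for which bipartiteness has an $\eps$-private tester with $O(\sqrt n)$ queries? Is it $1/\sqrt n$, is it $1/n$, or is it something in between?}
\end{quote}

\subsection{Our Results}

In the informal statements, $\gamma$ and $d$ are constants.

\paragraph{The bounded-degree model.}
The answer is $\Theta(\log n/n)$. We first state the upper bound.

\begin{theorem}[Private tester, Informal version of Corollary~\ref{cor:bounded}]\label{thm:intro-upper}
Bipartiteness of bounded-degree graphs has an $\eps$-edge-DP and $\eps$-node-DP tester with $O(\sqrt n)$ queries and $\eps=O(\log n/n)$.
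\end{theorem}

This improves the privacy parameter of \cite{FGMS26} by a factor of about $\sqrt n$, and it uses fewer queries. The logarithm cannot be removed, even under approximate privacy.

\begin{theorem}[Lower bound, Informal version of Theorem~\ref{thm:lower}]\label{thm:intro-lower}
For $d=3$ and a small constant $\gamma$, every $(\eps,\delta)$-edge-DP bipartiteness tester with $q$ queries satisfies
\[
\eps+\delta=\Omega\left(\frac{\log n}{n\log(2+q^2/n)}\right).
\]
\end{theorem}

Node-DP implies edge-DP, so at $q=O(\sqrt n)$ the two theorems match up to constants for both notions. A polylogarithmic factor more queries can improve $\eps$ by at most a factor $O(\log\log n)$. For a constant $C$, reaching $\eps=C/n$ takes $n^{1/2+\Omega(1/C)}$ queries. In particular, no tester is optimal in queries and in privacy at once.

\paragraph{The general graph model.}
The authors of \cite{FGMS26} ask for a private counterpart of the tester of Kaufman, Krivelevich and Ron \cite{KKR04} for graphs of arbitrary degrees. Our algorithm provides one. It takes a public parameter $m_0$, which is used as a lower bound on the number of edges in the soundness guarantee only.

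\begin{theorem}[General graphs, Informal version of Theorem~\ref{thm:main}]\label{thm:intro-general}
For $n\le m_0\le\binom n2$, there is an algorithm with $O(\min\{\sqrt n,n^2/m_0\})$ queries that tests bipartiteness of graphs with at least $m_0$ edges. On all graphs, it is $\eps$-edge-DP with
\[
\eps=O\left(\frac{\log(n^2/m_0)}{m_0}\right).
\]
\end{theorem}

The number of queries matches the non-private lower bound of \cite{KKR04}. Some restriction on the number of edges is necessary. A clique with $\Theta(m_0)$ edges is far from bipartite but only $\Theta(m_0)$ edits from the empty graph, which forces $\eps=\Omega(1/m_0)$ for any number of queries. For $m_0=\Theta(n^2)$ we recover the bound $O(1/n^2)$ that \cite{FGMS26} prove in the dense model.

Pure privacy rules out one-sided error, and \cite{FGMS26} leave approximate privacy with one-sided error aside. A variant of our tester has one-sided error and is $(0,\delta)$-edge-DP, with $\delta$ of the same order as $\eps$ above.

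\subsection{Technical Overview}

\paragraph{Paying only for the witness.}
Our sampler grows two random explorations that are made to meet at one place. It lists all the places where they meet and picks one at random. The original meeting and the chosen one together form a closed walk of length $O(\log n)$, which we call a \emph{loop}. Everything else is discarded, and the tester checks whether the loop is odd.

Two facts give privacy. First, deleting some options from a weighted random choice matters only when the chosen option is among those deleted. A changed edge may spoil a large part of the exploration, but it affects the output only if it spoils the chosen loop. Second, the weights make the chosen meeting exchangeable with the original one. The loop therefore consists of stationary random walks, and it uses any given edge with probability $O(\log n/m_0)$.

\paragraph{Finding an odd loop with $O(\sqrt n)$ queries.}
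To match Theorem~\ref{thm:intro-lower} we cannot afford $\sqrt n$ independent walks of length $\log n$. We use a walk that splits in two at constant intervals, so that its total size is proportional to its number of leaves. The leaves are then correlated, and the graph need not be an expander. To control the correlations, we take a potential on the vertices from the dual of the Max-Cut semidefinite program. We call a path good if the partial sums of the potential along it stay nonnegative. A constant fraction of paths are good, and even and odd good paths cancel exponentially fast. This cancellation outpaces the branching.

\paragraph{The lower bound.}
An $\eps$-private tester cannot react to $o(1/\eps)$ edits. Starting from a random bipartite instance, we use $O(\alpha n)$ edits to flip the parities of an $\alpha$ fraction of its paths. The cycles exposed by $q$ queries span a space of dimension $O(1+q^2/n)$, and all of them have length $\Omega(\log n)$. Noise of rate $\alpha\approx\log(2+q^2/n)/\log n$ makes their parities jointly almost uniform, as they are in a random far instance.

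\subsection{Discussion}

We do not know whether Theorem~\ref{thm:intro-lower} is tight for $q\gg\sqrt n$. In particular, we do not know whether $\eps=O(1/n)$ is attainable with $o(n)$ queries. Among query-optimal testers, the privacy bound in Theorem~\ref{thm:intro-general} has the optimal order for bounded-degree graphs and for dense graphs. At intermediate densities, the clique bound above leaves a gap of $\log(n^2/m_0)$. We have not optimized the polynomial dependence on $1/\gamma$.

\subsection{Additional Related Works}

\paragraph{Bipartiteness testing.}
Fei and Rubinfeld \cite{FR26} used the Goemans--Williamson relaxation to show that $O(\sqrt n\log n)$ queries suffice without privacy. This is the best published bound we know, and our tester removes its logarithm along the way. We take from them the idea of analyzing a random-walk tester through this relaxation, although we use the dual and they use the primal. Their walks start from the degree distribution, which \cite{FGMS26} identify as an obstacle to amplification. We get around it with a stable variant of the edge sampler of Eden and Rosenbaum \cite{ER18}.

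The closest algorithm to ours is Yoshida's tolerant tester \cite{Yos26}. It makes $\widetilde O(\sqrt n+n/\sqrt m)$ queries and accepts graphs that are $O(1/\log n)$-close to bipartite. It also compares the parities of two walks with the same endpoints, but it obtains the second walk by local push operations on a sparsified graph. That paper does not consider privacy. Tolerance constrains a tester only near bipartite graphs, whereas privacy constrains it on every pair of neighboring graphs.

Lower bounds of $n^{1/2+\Omega(1)}$ at constant tolerance are due to Yoshida \cite{Yos11} and Chiplunkar et al.\ \cite{CKKMP18}. We use the noisy-parity instances and the Fourier expansion of the latter. Our proof has to cover noise rates as small as $1/\log n$ with no logarithmic loss in the number of queries.

\paragraph{Private sublinear algorithms.}
Dwork and Tankala \cite{DT25} study node-private testing of dense graphs. Black-box methods for making randomized approximation algorithms private appear in \cite{BGMZ23,Tet22}. The use of couplings to prove lower bounds for private tests follows Acharya, Sun and Zhang \cite{ASZ18}.

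\paragraph{Sampling tools.}
Keeping one trajectory, drawing others, and reselecting by weight is the principle behind conditional particle filters \cite{ADH10}. Our explorations are tree-indexed Markov chains in the sense of \cite{BP94}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sampler} defines the loop sampler and proves its amplification theorem. Section~\ref{sec:tester} derives the testers, and Section~\ref{sec:lower} proves the lower bound. The edge sampler is analyzed in Appendix~\ref{app:edge}.

\section{Preliminaries}\label{sec:prelim}

Input graphs are simple, have vertex set $[n]$, and have $m$ edges. We write $\TV$ for total variation distance.

\paragraph{Query models.}
The general graph model allows three queries: the degree of a vertex, the $i$-th neighbor of a vertex, and whether a given pair is an edge. The bounded-degree model allows only neighbor queries, and $d$ of these simulate a degree query. Our algorithms ask only for uniformly random neighbors, so the order of the adjacency lists does not affect their output. Our lower bound holds for sorted lists.

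\paragraph{Random walks.}
Let $\pi(a)=\deg(a)/2m$. Inner products and norms are those of $L^2(\pi)$, on the non-isolated vertices. We identify a function with the operator that multiplies by it. Let $W$ be the transition operator of the simple random walk, and put
\[
P=\tfrac12(I+W),\qquad M=\tfrac12(I-W).
\]
The operator $P$ is the lazy walk, and we set $P(a,a)=1$ if $a$ is isolated. Both $P$ and $M$ are self-adjoint with spectrum in $[0,1]$. The \emph{sign} $\sgn(x_0,\dots,x_j)$ of a lazy walk is $+1$ if it makes an even number of moves, and $-1$ otherwise. Thus $M(a,b)=P(a,b)\sgn(a,b)$.

\paragraph{Branching walks.}
For integers $L,\tau\ge1$, let $T$ be the complete binary tree of depth $L$ with every edge replaced by a path of length $\tau$. It has $k=2^L$ leaves, numbered $1,\dots,k$, depth $t=L\tau$, and fewer than $2k\tau$ edges.

To \emph{grow} a branching walk $A:V(T)\to[n]$ from a node $z$ at a vertex $a$, set $A(z)=a$ and take an independent $P$-step along each edge of $T$, directed away from $z$. Let $\mu$ be the law of $A$ when $a\sim\pi$. By reversibility, $\mu$ does not depend on $z$. It is therefore invariant under the root-preserving automorphisms of $T$, which act transitively on the leaves.

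We write $A_i$ for the position of leaf $i$. The \emph{branch} $A[i]=(x_0,\dots,x_t)$ lists the positions from leaf $i$ to the root, so $x_0=A_i$. Under $\mu$, every branch is a stationary lazy walk when read in either direction.

\section{Privacy Amplification for Loop Sampling}\label{sec:sampler}

We begin with the choice of a starting edge. An exactly uniform edge is very sensitive when the graph has few edges, so our sampler is allowed to return $\bot$.

\begin{lemma}[Stable edge sampling]\label{lem:edge}
Let $1\le m_0\le\binom n2$ and $0<\eta\le1/8$. There is an algorithm that makes $O(n/\sqrt{\eta m_0})$ degree and neighbor queries, returns an oriented edge or $\bot$, and has the following properties.
\begin{enumerate}
\item[(i)] On every graph, each oriented edge is returned with probability at most $1/(4m_0)$.
\item[(ii)] On edge-neighbors, its output laws are within total variation distance $3/(2m_0)$.
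\item[(iii)] If $m\ge m_0$, then all but an $\eta$ fraction of the $2m$ oriented edges are each returned with probability at least $1/(64m)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:edge}. The loop sampler has two modes, according to whether the explorations meet at a vertex or across an edge. For non-isolated $a$ and $b$, define
\[
c(a,b)=\frac{\one\{a=b\}}{\deg(a)}\quad\text{in \emph{vertex mode}},
\qquad
c(a,b)=\frac{\one\{ab\in E\}}{\deg(a)\deg(b)}\quad\text{in \emph{edge mode}}.
\]
Set $c(a,b)=0$ if $a$ or $b$ is isolated. A \emph{link} is an ordered pair $(a,b)$ with $c(a,b)>0$.

\begin{algorithm}[H]
\caption{The loop sampler $\cS$}\label{alg:loop}
\KwIn{Query access to $G$, a mode, and parameters $m_0,\eta,L,\tau$.}
\KwOut{Four branches, or $\bot$.}
Draw an oriented edge $(a,b)$ by Lemma~\ref{lem:edge}, and return $\bot$ if that algorithm does. In vertex mode, replace $b$ by $a$.

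Independently grow $A$ from leaf $1$ at $a$, and $B$ from leaf $1$ at $b$.

Choose $(i^*,j^*)\in[k]^2$ with probability proportional to $c(A_{i^*},B_{j^*})$.

Return the \emph{loop} $(A[1],B[1],A[i^*],B[j^*])$.
\end{algorithm}

Step 3 is well defined because $(A_1,B_1)$ is a link. After Step 1, the sampler makes $O(k\tau)$ queries, plus $k^2$ pair queries in edge mode. The four branches and the two links form a closed walk through both roots. We call the loop \emph{odd} if the product of the four signs is $-1$. The links contribute zero or two edges, so an odd loop is a closed walk of odd length. In particular, bipartite graphs have no odd loops.

For the analysis, suppose $m\ge1$ and consider the \emph{ideal sampler}, which uses an exactly uniform oriented edge in Step 1. With $K=2m\,c$, its first link has law
\begin{equation}\label{eq:link}
\nu^*(a,b)=\pi(a)\pi(b)K(a,b)=\pi(a)U(a,b),
\end{equation}
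where $U=I$ in vertex mode and $U=W$ in edge mode. Both marginals of $\nu^*$ equal $\pi$. Put $K_{ij}=K(A_i,B_j)$. Let $Z_\pm$ be the sum of $K_{ij}$ over the pairs with $\sgn(A[i])\sgn(B[j])=\pm1$, and let $Z=Z_++Z_-$. We read $0/0$ as $0$.

\begin{lemma}[Exchangeability]\label{lem:exchange}
In the ideal sampler, $(A[i^*],B[j^*])$ has the same law as $(A[1],B[1])$. Hence all four branches are stationary lazy walks, and $(A_{i^*},B_{j^*})\sim\nu^*$. Moreover,
\[
\Pr[\text{the ideal loop is odd}]=\frac1{k^2}\,\E_{\mu\otimes\mu}\left[\frac{2Z_+Z_-}{Z}\right].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:link}, the pair $(A,B)$ has law $\mu(A)\mu(B)K_{11}$. Write $p_{ij}=(A[i],B[j])$. For any function $\Phi$,
\[
\E\,\Phi(p_{11},p_{i^*j^*})
=\E_{\mu\otimes\mu}\sum_{i',j'}\frac{K_{11}K_{i'j'}}{Z}\Phi(p_{11},p_{i'j'})
=\frac1{k^2}\,\E_{\mu\otimes\mu}\sum_{i,j,i',j'}\frac{K_{ij}K_{i'j'}}{Z}\Phi(p_{ij},p_{i'j'}).
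\]
The second equality holds because automorphisms of the two trees move $(1,1)$ to any $(i,j)$ while preserving $\mu\otimes\mu$ and $Z$. The last expression is unchanged when the two arguments of $\Phi$ are swapped, which proves the first claim. For the formula, take $\Phi$ to be the indicator of an odd loop.
\end{proof}

We can now prove the amplification theorem. The bound involves the depth $t$ of the tree, which is logarithmic in the number of vertices explored. The corresponding bound for random walks in \cite{FGMS26} is linear in that number.

\begin{theorem}[Amplification for loop sampling]\label{thm:stable}
Let $\Delta=(2t+5)/m_0$. For all edge-neighbors $G,G'$,
\[
\TV(\cS(G),\cS(G'))\le\Delta.
\]
Consequently, if a mechanism $\cM$ satisfies $\Pr[\cM(w)\in S]\le e^\eps\Pr[\cM(w')\in S]$ for all inputs $w,w'$ and all $S$, then $\cM\circ\cS$ is $\log(1+\Delta(e^\eps-1))$-edge-DP.
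\end{theorem}

\begin{proof}
Let $G'$ be $G$ with the edge $xy$ added. For $H\in\{G,G'\}$, let $\nu_H$ be the law of the result of Step 1 on $H$, which is a link or $\bot$. Define the pointwise minima
\[
\nu^\circ=\min(\nu_G,\nu_{G'}),\qquad P^\circ=\min(P_G,P_{G'}),\qquad c^\circ=\min(c_G,c_{G'}).
\]
We compare both samplers with the following \emph{reference experiment}.
\begin{itemize}
\item It performs Step 1 with $\nu^\circ$, and fails with the missing probability.
\item It grows the two walks with $P^\circ$. With the missing probability of a step, the node being reached is declared \emph{dead}, as are all nodes beyond it.
\item It chooses a pair of live leaves with probability proportional to $c^\circ$ and returns the four branches. It fails if a root is dead or if the total weight is zero.
\end{itemize}

\emph{The coupling.} Fix $H\in\{G,G'\}$ and run $\cS(H)$. Pass the result of Step 1 to the reference experiment with probability $\nu^\circ/\nu_H$, and otherwise let the experiment fail. Independently mark each step $a\to b$ of the two walks with probability
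\[
\kappa(a,b)=1-P^\circ(a,b)/P_H(a,b),
\]
and declare dead every node that a marked step separates from leaf $1$. The live parts then have the reference law.

Let $u_{ij}=c_H(A_i,B_j)$. Let $u^\circ_{ij}=c^\circ(A_i,B_j)$ if both leaves are live, and $u^\circ_{ij}=0$ otherwise, so that $u^\circ\le u$. \emph{Retain} the pair $(i^*,j^*)$ chosen by $\cS(H)$ with probability $u^\circ_{i^*j^*}/u_{i^*j^*}$. Given the walks and the marks, a retained pair has law proportional to $u^\circ$. The reference experiment uses this pair if it is retained, and otherwise makes a fresh choice proportional to $u^\circ$. This is a valid coupling.

\emph{When the outputs differ.} Step 1 fails to be passed on with probability $\TV(\nu_G,\nu_{G'})\le3/(2m_0)$. Apart from this, the outputs agree unless a step on one of the four returned branches is marked, or the chosen leaves are live but not retained. Each step on these branches either lies on $A[1]$ or $B[1]$ and was taken towards the root, or lies on $A[i^*]$ or $B[j^*]$ and was taken towards the leaf.

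Define a nonnegative function $\Psi$ of the loop as the sum of three terms:
\begin{itemize}
\item the sum of $\kappa$ over the $2t$ steps of $A[1]$ and $B[1]$, read towards the root;
\item the sum of $\kappa$ over the $2t$ steps of $A[i^*]$ and $B[j^*]$, read towards the leaf;
\item the value of $1-c^\circ/c_H$ at $(A_{i^*},B_{j^*})$.
\end{itemize}
Put $\Psi(\bot)=0$. Given the walks, the marks are independent of $(i^*,j^*)$. By a union bound, the outputs differ with probability at most $3/(2m_0)+\E\,\Psi(\cS(H))$.

\emph{Bounding $\E\,\Psi$.} If $H$ has no edges, this expectation is zero. Otherwise let $H$ have $m$ edges, and first consider the ideal sampler on $H$. The kernels $P_G$ and $P_{G'}$ differ only in the rows $a\in\{x,y\}$, where they are at total variation distance $1/(2\deg_{G'}(a))$. By Lemma~\ref{lem:exchange}, each of the $4t$ steps contributes
\[
\sum_{a,b}\pi_H(a)\bigl(P_H(a,b)-P^\circ(a,b)\bigr)
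=\sum_{a\in\{x,y\}}\frac{\deg_H(a)}{2m}\cdot\frac1{2\deg_{G'}(a)}\le\frac1{2m}.
\]

The chosen link has law $\nu^*$. If $H=G'$, then $c^\circ=c_H$ except on links that do not exist in $G$. There are at most two of these, and each has mass $1/(2m)$. If $H=G$, then $1-c^\circ/c_H$ at $(a,b)$ is at most $\sum_{z\in\{a,b\}\cap\{x,y\}}1/(\deg_G(z)+1)$. Both marginals of $\nu^*$ are $\pi_G$, so this has mean at most $4/(2m)$. In both cases the ideal sampler has $\E\,\Psi\le(4t+4)/(2m)$.

By Lemma~\ref{lem:edge}(i), $\nu_H\le\frac{m}{2m_0}\nu^*$ on links. Hence the actual sampler has $\E\,\Psi\le(t+1)/m_0$. Each of $\cS(G)$ and $\cS(G')$ is therefore within $(t+5/2)/m_0$ of the reference experiment, and the triangle inequality proves the first claim.

For the second claim, the function $f(w)=\Pr[\cM(w)\in S]$ takes values in $[p,e^\eps p]$ for some $p\ge0$. Thus
\[
\E f(\cS(G))-\E f(\cS(G'))\le\Delta(e^\eps-1)p\le\Delta(e^\eps-1)\,\E f(\cS(G')).\qedhere
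\]
\end{proof}

\section{Private Testers for Bipartiteness}\label{sec:tester}

Fix $\gamma\in(0,1]$ and set
\begin{equation}\label{eq:params}
\theta=\frac{\gamma^2}3,\qquad \tau=\left\lceil\frac1\theta\right\rceil,\qquad \eta=\frac{\theta^2}{16},\qquad
L=\left\lceil\log_2\frac{16\sqrt N}{\theta^4}\right\rceil,
\end{equation}
where $N=n$ in vertex mode and $N=n^2/m_0$ in edge mode.

\subsection{Far graphs produce odd loops}

Throughout this subsection, $G$ is $\gamma$-far from bipartite in the general graph model. We first construct a potential on the vertices, which is used only in the analysis. It comes from the eigenvalue bound of Delorme and Poljak \cite{DP93}, the dual of the relaxation of Goemans and Williamson \cite{GW95}.

\begin{lemma}[A potential]\label{lem:potential}
There is an integer-valued function $h$ on the non-isolated vertices such that
\[
\E_\pi h\ge1,\qquad \theta h\le\tfrac12,\qquad \bigl\|e^{\theta h/2}Me^{\theta h/2}\bigr\|\le e^{-\theta}.
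\]
\end{lemma}

\begin{proof}
Assign a unit vector $v_a$ to each vertex, and cut the vectors by a random hyperplane. An edge $ab$ is uncut with probability equal to the angle between $v_a$ and $-v_b$, measured as a fraction of a straight angle. This is at most the sine of half the angle, which is $\frac12|v_a+v_b|$. Since $G$ is $\gamma$-far, Cauchy--Schwarz gives $\frac14\E_{ab\in E}|v_a+v_b|^2\ge\gamma^2$.

Minimizing the left side is a semidefinite program, and the identity Gram matrix is strictly feasible for it. Also, $\langle f,(I-M)f\rangle=\frac14\E_{ab\in E}(f(a)+f(b))^2$ for every $f$. Strong duality therefore gives a real function $y$ with
\[
\E_\pi y\ge\gamma^2,\qquad I-M\succeq y.
\]
Testing on the indicator of a vertex shows that $y\le1/2$.

Let $h=\lfloor y/\theta\rfloor-1$. Then $\E_\pi h\ge\gamma^2/\theta-2=1$ and $\theta h\le y-\theta\le1/2$. Finally, $0\preceq M\preceq1-y\preceq e^{-y}$, so
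\[
0\preceq e^{\theta h/2}Me^{\theta h/2}\preceq e^{\theta h-y}\preceq e^{-\theta}I.\qedhere
\]
\end{proof}

For a branch $(x_0,\dots,x_t)$, put $S_j=h(x_1)+\dots+h(x_j)$, so $S_0=0$. The branch is \emph{good} if $S_j\ge0$ for all $j\le t$. This condition does not involve the leaf position $x_0$. The next proof is Garsia's argument for the maximal ergodic inequality \cite{Gar65}.

\begin{lemma}[Good branches are common]\label{lem:good}
A stationary lazy walk $(x_0,\dots,x_t)$ is good with probability at least $2\theta$.
\end{lemma}

\begin{proof}
Extend the walk by one step. By stationarity, the variables
\[
Y=\min_{0\le j\le t}S_j,\qquad Y'=\min_{1\le j\le t+1}(S_j-S_1)
\]
have the same law. If the walk is not good, then $Y=\min_{1\le j\le t}S_j\ge h(x_1)+Y'$. If it is good, then $Y=0\ge Y'$. Hence $h(x_1)\one\{\text{not good}\}\le Y-Y'$, and the right side has mean zero. It follows that
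\[
1\le\E\,h(x_1)\le\E\bigl[h(x_1)\one\{\text{good}\}\bigr]\le\frac{\Pr[\text{good}]}{2\theta}.\qedhere
\]
\end{proof}

For a branch $w$, let $g(w)=\sgn(w)$ if $w$ is good, and $g(w)=0$ otherwise. The following lemma says that the signed good leaves have the second moment of $k$ independent centered samples, up to a constant factor.

\begin{lemma}[Cancellation]\label{lem:cancel}
For $A\sim\mu$ and every real function $f$,
\[
\E\Bigl(\sum_{i=1}^k g(A[i])f(A_i)\Bigr)^2\le\frac{4k}\theta\,\|f\|^2.
\]
\end{lemma}

\begin{proof}
For a stationary lazy walk and $s\in\mathbb Z$, define
\[
F_j(a,s)=\E\bigl[\sgn(x_0,\dots,x_j)\,f(x_0)\,\one\{S_1,\dots,S_j\ge0,\ S_j=s\}\bigm|x_j=a\bigr].
\]
Then $F_0(a,s)=f(a)\one\{s=0\}$. By reversibility,
\[
F_j(a,s)=\one\{s\ge0\}\sum_bM(a,b)\,F_{j-1}(b,s-h(a)).
\]
Let $\cN_j=\sum_se^{2\theta s}\|e^{-\theta h/2}F_j(\cdot,s)\|^2$. Drop the indicator in the recurrence and, for each $a$, substitute $s=s'+h(a)$. This gives
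\[
\cN_j\le\sum_{s'}e^{2\theta s'}\bigl\|e^{\theta h/2}MF_{j-1}(\cdot,s')\bigr\|^2\le e^{-2\theta}\cN_{j-1},
\]
where the second inequality is Lemma~\ref{lem:potential}. For $j=1$, the middle expression equals $\|e^{\theta h/2}Mf\|^2\le e^{1/2}\|f\|^2$. Therefore
\[
\cN_\ell\le e^{1/2}e^{-2\theta(\ell-1)}\|f\|^2\qquad(\ell\ge1).
\]

Put $Y_i=g(A[i])f(A_i)$, so that $\E Y_i^2\le\|f\|^2$. Consider two leaves $i\ne i'$ whose branches merge at distance $\ell=r\tau$ from the leaves, and condition on the common part $(x_\ell,\dots,x_t)$. The two lower parts are then independent walks from $x_\ell$. So $Y_i$ and $Y_{i'}$ are conditionally independent, and they have the same conditional mean. Up to sign, this mean is the sum of $F_\ell(x_\ell,s)$ over those $s\ge0$ from which the common part keeps all later partial sums nonnegative. By Cauchy--Schwarz,
\[
\E Y_iY_{i'}\le\E_{a\sim\pi}\Bigl(\sum_{s\ge0}|F_\ell(a,s)|\Bigr)^2
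\le\frac{\sum_se^{2\theta s}\|F_\ell(\cdot,s)\|^2}{1-e^{-2\theta}}
\le\frac{e^{1/2}\cN_\ell}{\theta}
\le\frac6\theta\,4^{-r}\|f\|^2.
\]
Here we used $\theta h\le1/2$ and $\theta\ell\ge r$, together with $1-e^{-2\theta}\ge\theta$ and $e^{1+2\theta}\le6$ for $\theta\le1/3$.

For each leaf $i$ and each $r\in[L]$, there are $2^{r-1}$ such leaves $i'$. Since $\sum_{r\ge1}2^{r-1}4^{-r}=1/2$, the second moment is at most $k(1+3/\theta)\|f\|^2\le(4k/\theta)\|f\|^2$.
\end{proof}

\begin{theorem}[Detection]\label{thm:detect}
Suppose that $G$ is $\gamma$-far from bipartite and has $m\ge m_0$ edges. In either mode, with the parameters \eqref{eq:params}, $\cS(G)$ is an odd loop with probability at least $\theta^2/512$.
\end{theorem}

\begin{proof}
We first treat the ideal sampler. Let $K'(a,b)=K(a,b)\one\{\deg(a)\ge\theta^2m/n\}$. For independent $A,B\sim\mu$, define
\[
Z'=\sum_{i,j}K'(A_i,B_j)\,|g(A[i])g(B[j])|,\qquad
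X=\sum_{i,j}K'(A_i,B_j)\,g(A[i])g(B[j]).
\]
We have $Z_\pm\ge(Z'\pm X)/2$ and $2Z_+Z_-/Z\ge\min(Z_+,Z_-)$. Lemma~\ref{lem:exchange} therefore gives
\begin{equation}\label{eq:odd}
\Pr[\text{the ideal loop is odd}]\ge\frac{\E Z'-\E|X|}{2k^2}.
\end{equation}

\emph{The unsigned sum.} Let $\phi(a)=\Pr[\text{good}\mid x_0=a]$ and $\psi(a)=\Pr[\text{good}\mid x_1=a]$. Then $\phi=P\psi=(\psi+W\psi)/2$. In both modes, $\phi\ge\psi/2$ and $\phi\ge U\psi/2$ pointwise. By Lemma~\ref{lem:good},
\[
\langle\phi,U\phi\rangle\ge\tfrac14\|U\psi\|^2\ge\tfrac14(\E_\pi\psi)^2\ge\theta^2.
\]
The vertices of degree less than $\theta^2m/n$ have $\pi$-mass at most $\theta^2/2$. By \eqref{eq:link}, it follows that
\[
\E Z'/k^2\ge\langle\phi,U\phi\rangle-\theta^2/2\ge\theta^2/2.
\]

\emph{The signed sum.} Condition on $B$ and apply Lemma~\ref{lem:cancel} to $A$, with $f(a)=\sum_jg(B[j])K'(a,B_j)$. Then, for each $a$, apply the lemma to $B$ with the function $K'(a,\cdot)$. This yields
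\[
\E X^2\le\Bigl(\frac{4k}\theta\Bigr)^2\sum_{a,b}\pi(a)\pi(b)K'(a,b)^2.
\]
In vertex mode the last sum is at most $n$. In edge mode it equals
\[
\sum_b\ \sum_{a:\,ab\in E}\frac{\one\{\deg(a)\ge\theta^2m/n\}}{\deg(a)\deg(b)}\le\frac{n^2}{\theta^2m}.
\]
In both modes it is at most $N/\theta^2$. Since $k\ge16\sqrt N/\theta^4$, we get $\E|X|\le4k\sqrt N/\theta^2\le k^2\theta^2/4$.

By \eqref{eq:odd}, the ideal loop is odd with probability at least $\theta^2/8$. By Lemma~\ref{lem:edge}(iii), the actual sampler gives all but an $\eta$ fraction of the oriented edges at least $1/32$ of their ideal probability. Its loop is therefore odd with probability at least $(\theta^2/8-\eta)/32=\theta^2/512$.
\end{proof}

\subsection{The testers}

\begin{theorem}[Private tester for general graphs]\label{thm:main}
Let $\gamma\in(0,1]$ and $1\le m_0\le\binom n2$. There is a number
\[
\delta_0=O\left(\frac{\log(n^2/(\gamma m_0))}{\gamma^6m_0}\right)
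\]
for which the following algorithms exist in the general graph model.
\begin{enumerate}
\item[(a)] A $(0,\delta_0)$-edge-DP algorithm that always accepts bipartite graphs.
\item[(b)] For every $\eps\ge4\delta_0$, an $\eps$-edge-DP algorithm that accepts bipartite graphs with probability $1-\delta_0/\eps\ge3/4$.
\end{enumerate}
Both reject every $\gamma$-far graph with at least $m_0$ edges with probability at least $2/3$. On all graphs, both are private and make at most
\[
\poly(1/\gamma)\cdot\left(\min\left\{\sqrt n,\frac{n^2}{m_0}\right\}+\frac n{\sqrt{m_0}}\right)
\]
queries. For $m_0\ge n$, the second term is at most the first.
\end{theorem}

\begin{proof}
Use vertex mode if $m_0\le n^{3/2}$ and edge mode otherwise, with the parameters \eqref{eq:params}. Algorithm (a) runs $\cS$ independently $R=\lceil1536/\theta^2\rceil$ times, and rejects if some run returns an odd loop. It never rejects a bipartite graph. By Theorem~\ref{thm:detect}, it rejects a $\gamma$-far graph with at least $m_0$ edges with probability at least $1-e^{-3}>0.95$.

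By Theorem~\ref{thm:stable}, its rejection probabilities on edge-neighbors differ by at most $\delta_0:=R(2t+5)/m_0$. In both modes $N\le(n^2/m_0)^2$, so $t=O(\gamma^{-2}\log(n^2/(\gamma m_0)))$. This gives the stated bound on $\delta_0$.

Each run makes $O(n/(\theta\sqrt{m_0})+k\tau)$ queries, plus $k^2$ in edge mode. Since $k=O(\sqrt N/\theta^4)$, the query bound follows.

Algorithm (b) flips the answer of (a) with probability $\beta=\delta_0/\eps\le1/4$. Each answer then has probability at least $\beta$, and this probability changes by at most $\delta_0$ between neighbors. The ratio is at most $1+\delta_0/\beta\le e^\eps$. A far graph is rejected with probability at least $0.95\cdot\frac34>\frac23$.
\end{proof}

\begin{corollary}[Private tester for bounded-degree graphs]\label{cor:bounded}
Fix $d$ and $\gamma$, and let $n$ be sufficiently large. Bipartiteness has a $\gamma$-tester in the bounded-degree model that makes $O_{\gamma,d}(\sqrt n)$ queries and is $\eps$-node-DP, hence also $\eps$-edge-DP, with $\eps=O_\gamma(\log n/n)$.
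\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(b) with $m_0=\gamma dn$ and privacy parameter $4\delta_0$. The algorithm runs in vertex mode, so it needs no pair queries. A graph that is $\gamma$-far in the bounded-degree model has more than $m_0$ edges. It is also $\gamma$-far in the general model, because $m\le dn$. Node-neighbors of maximum degree $d$ differ in at most $2d$ edges. The tester is therefore $8d\delta_0$-node-DP, and $8d\delta_0=O_\gamma(\log n/n)$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

\begin{theorem}[Privacy versus queries]\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $n$. Consider a $(1/400)$-tester for bipartiteness in the bounded-degree model with $d=3$. If it makes at most $q$ queries and is $(\eps,\delta)$-edge-DP on graphs of maximum degree $3$, then
\[
\eps+\delta\ge\frac{c_0\log n}{n\log(2+q^2/n)}.
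\]
\end{theorem}

We start with a counting lemma in the spirit of Subramanian's bound on the number of short cycles \cite{Sub95}. An edge set of a multigraph is \emph{even} if every vertex has even degree in it. The \emph{cycle rank} is the number of edges outside a spanning forest.

\begin{lemma}\label{lem:cycles}
Let $F$ be a multigraph of cycle rank at most $r$ and girth at least $g$, where $r\ge1$ and $g\ge2$ is even. If $\rho\ge0$ and $6r\rho^{g/3}\le1/10$, then
\[
\sum_{C\ne\emptyset\text{ even}}\rho^{|C|}\le\frac1{30}.
\]
\end{lemma}

\begin{proof}
Repeatedly delete vertices of degree at most one. A remaining component of cycle rank $r'$ is either a cycle or a subdivision of a multigraph of minimum degree at least $3$. In the second case that multigraph has at most $3(r'-1)$ edges. Call the cycle components and the subdivided edges \emph{segments}. There are at most $3r$ segments, and every cycle of $F$ is a union of segments.

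Orient a cycle of length $\ell$ and select every $(g/2)$-th edge along it. This selects $j=\lceil2\ell/g\rceil$ edges, and $2\le j\le3\ell/g$. Record, in order, the oriented segments that contain the selected edges. The arc of the cycle from the end of one recorded segment to the start of the next one it enters contains no selected edge, so it has length less than $g/2$. By the girth assumption, such an arc is determined by its endpoints. Hence the record determines the cycle, and
\[
\sum_{C\text{ a cycle}}\rho^{|C|}\le\sum_{j\ge2}(6r)^j\rho^{jg/3}\le\frac1{90}.
\]
Every even set is an edge-disjoint union of cycles. The sum in the lemma is thus at most $\prod_{C\text{ a cycle}}(1+\rho^{|C|})-1\le e^{1/90}-1\le1/30$.
\end{proof}

\paragraph{The instances.}
We encode parity constraints by path lengths, a standard device used for example in \cite{Yos26,KSS26}. Let $N$ now be the largest even integer with $7N\le n$, so that $n\le8N$ for large $n$. Take $N$ base vertices with three \emph{stubs} each. A perfect matching of the stubs defines a cubic multigraph $H$. Given also a bit $b_s$ for each stub $s$, build $G$ as follows.
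\begin{itemize}
\item For each stub $s$ at a base vertex $v$, add two vertices $s'$ and $s''$. If $b_s=0$, add the edge $vs''$. If $b_s=1$, add the edges $vs'$ and $s's''$.
\item For each matched pair $\{s,u\}$, add the edge $s''u''$.
\item Pad with isolated vertices up to $n$.
\end{itemize}
The graph $G$ is simple and has maximum degree $3$. An edge $e=\{s,u\}$ of $H$ becomes a path of length $3+b_s+b_u$, which is closed if $e$ is a self-loop. Let $z_e\in\mathbb F_2$ be the parity of this length. The number of deletions needed to make $G$ bipartite is the minimum, over $x\in\mathbb F_2^N$, of the number of edges $e=vw$ of $H$ with $z_e\ne x_v+x_w$.

For $0\le\alpha\le1/2$, define a distribution $\cD_\alpha$ as follows. Choose the matching and $x\in\mathbb F_2^N$ uniformly. Independently for each edge $e=vw$, let $z_e=x_v+x_w$ with probability $1-\alpha$ and the opposite value otherwise. Choose the two bits of $e$ uniformly subject to $z_e$.

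Graphs from $\cD_0$ are bipartite. Under $\cD_{1/2}$, the bits are uniform and independent of the matching. Write $H_2$ for the binary entropy, and note that $H_2(1/20)<0.29$. By a union bound, the probability under $\cD_{1/2}$ that some $x$ violates at most a $1/20$ fraction of the $3N/2$ constraints is at most
\[
2^N\cdot2^{-(1-H_2(1/20))\,3N/2}=o(1).
\]
Since $3N/40>3n/400$, a graph from $\cD_{1/2}$ is $(1/400)$-far with probability $1-o(1)$.

\begin{lemma}[Small noise hides the bipartition]\label{lem:hide}
For every $q$ there is $\alpha\in(0,1/2]$ with $\alpha=O(\log(2+q^2/n)/\log n)$ such that the acceptance probabilities of any $q$-query algorithm on $\cD_\alpha$ and on $\cD_{1/2}$ differ by at most $1/15+o(1)$.
\end{lemma}

\begin{proof}
If $q>n^{3/4}$, take $\alpha=1/2$. Otherwise put
\[
r=1+\left\lfloor\frac{3240q^2}n\right\rfloor,\qquad
g=2\left\lfloor\frac{\log_2n}{16}\right\rfloor,\qquad
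\alpha=\min\left\{\frac12,\frac{3\ln(60r)}{2g}\right\}.
\]
We may assume that $\alpha<1/2$ and that the algorithm is deterministic. Then $\rho=1-2\alpha\le e^{-2\alpha}$ satisfies $6r\rho^{g/3}\le1/10$.

A \emph{probe} of a stub reveals its partner and the bits of both stubs. Any query to $G$ can be answered by probing the three stubs of one base vertex. We may therefore give the algorithm the full results of its at most $3q$ probes. Let $F$ be the subgraph of $H$ that they reveal. Call the transcript \emph{typical} if $F$ has cycle rank at most $r$ and girth at least $g$.

Under $\cD_{1/2}$, the partner in a new probe is uniform among at least $2N$ unrevealed stubs. The probe closes a cycle only if the partner lies in the revealed component of the probed vertex, which has at most $3q$ vertices. The expected cycle rank is thus at most $3q\cdot9q/(2N)\le108q^2/n$. By Markov's inequality, the rank exceeds $r$ with probability at most $1/30$.

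A probe closes a cycle shorter than $g$ only if the partner lies within distance $g$ in the revealed graph. This has probability $O(2^g/n)$ per probe, and $O(n^{3/4+1/8-1})=o(1)$ in total. So under $\cD_{1/2}$ the transcript is typical with probability at least $29/30-o(1)$.

A given transcript occurs exactly when the matching contains the revealed pairs and these pairs carry the revealed bits. The matching has the same law under both distributions. The ratio of the probability of the transcript under $\cD_\alpha$ to its probability under $\cD_{1/2}$ is therefore
\[
\E_x\prod_{e=vw\in F}\bigl(1+\rho(-1)^{z_e+x_v+x_w}\bigr)
=\sum_{C\subseteq F\text{ even}}\rho^{|C|}(-1)^{\sum_{e\in C}z_e}.
\]
By Lemma~\ref{lem:cycles}, this is at least $29/30$ for every typical transcript. The two transcript laws are thus within total variation distance $1/30+1/30+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
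Take $\alpha$ from Lemma~\ref{lem:hide}. We can turn a sample of $\cD_0$ into a sample of $\cD_\alpha$ by flipping one fixed bit of each edge of $H$, independently with probability $\alpha$. A flip takes three edge edits in $G$. If deletions are made first, all degrees stay at most $3$. The expected number of edits is $9\alpha N/2\le\alpha n$.

Let $p$ and $p'$ be the acceptance probabilities on two edge-neighbors. Privacy gives $p'\ge e^{-\eps}(p-\delta)$, so $p-p'\le\eps+\delta$. The tester therefore accepts $\cD_\alpha$ with probability at least $2/3-(\eps+\delta)\alpha n$. It accepts $\cD_{1/2}$ with probability at most $1/3+o(1)$. By Lemma~\ref{lem:hide},
\[
(\eps+\delta)\,\alpha n\ge\frac13-\frac1{15}-o(1)\ge\frac14.
\]
Substituting the bound on $\alpha$ completes the proof.
\end{proof}

\begin{remark}[Tolerance]
Algorithm (a) of Theorem~\ref{thm:main} rejects a graph that is $j$ edits from bipartite with probability at most $j\delta_0$. In the bounded-degree model it thus tolerates distance $\Omega(1/\log n)$ with $O(\sqrt n)$ queries. Conversely, a sample of $\cD_\alpha$ is within $10\alpha n$ edits of bipartite with probability at least $9/10$. Lemma~\ref{lem:hide} then limits the tolerance of $q$ queries to $O(\log(2+q^2/n)/\log n)$. Yoshida \cite{Yos26} asks whether $\widetilde O(\sqrt n)$ queries allow tolerance $\omega(1/\log n)$. Any such gain is at most a factor $O(\log\log n)$, and there is none at $O(\sqrt n)$ queries.
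\end{remark}

\appendix

\section{Proof of the stable edge sampling lemma}\label{app:edge}

We follow Eden and Rosenbaum \cite{ER18} in reaching an edge through a low-degree endpoint. We soften their degree threshold to obtain stability, and we use several scales because $m$ is not public.

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
For every $j\ge0$ with $m_j:=2^jm_0\le n^2$, let
\[
D_j=\sqrt{2m_j/\eta},\qquad r_j=\left\lfloor\frac{nD_j}{4m_j}\right\rfloor,\qquad s_j(a)=\min\{1,D_j/\deg(a)\},
\]
where $s_j(a)=1$ if $a$ is isolated. Since $\eta\le1/8$ and $m_j\le n^2$, the number inside the floor is at least $1$. Hence
\begin{equation}\label{eq:trials}
\frac1{8m_j}\le\frac{r_j}{nD_j}\le\frac1{4m_j}.
\end{equation}

A \emph{trial at scale $j$} chooses a uniform vertex $a$. With probability $\min\{1,\deg(a)/D_j\}$ it goes on to choose a uniform neighbor $b$. It then succeeds, with the edge $ab$, with probability $1/\max\{1,s_j(a)+s_j(b)\}$. The ordered pair $(a,b)$ is proposed with probability $s_j(a)/(nD_j)$. So the trial succeeds with a given unordered edge $ab$ with probability
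\[
\frac{w_j(ab)}{nD_j},\qquad\text{where }w_j(ab)=\min\{1,s_j(a)+s_j(b)\}.
\]

The algorithm performs $r_j$ independent trials at each scale, from the largest scale to the smallest. It returns the edge of the first success with a uniform orientation, or $\bot$ if no trial succeeds. It makes $O(\sum_jr_j)=O(n/\sqrt{\eta m_0})$ queries.

\emph{Part (i).} By \eqref{eq:trials}, an unordered edge is returned with probability at most $\sum_j1/(4m_j)\le1/(2m_0)$. Each orientation receives half of this.

\emph{Part (ii).} Add an edge $xy$. If $x$ had degree $p$, then $s_j(x)$ decreases by at most $1/(p+1)$. The weights $w_j$ of the $p$ old edges at $x$ thus change by at most $1$ in total. The same holds at $y$, and the new edge has weight at most $1$. The law of one trial therefore changes by at most $3/(nD_j)$ in total variation. Summing over all trials gives at most $\sum_j3/(4m_j)\le3/(2m_0)$.

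\emph{Part (iii).} The largest scale exceeds $n^2/2$, so there is a $j$ with $m\le m_j<2m$. The expected number of successes at scales $j$ and above is at most $\sum_{i\ge j}m/(4m_i)\le1/2$. Each trial at scale $j$ is therefore preceded by no success with probability at least $1/2$. An edge with $w_j=1$ is then returned with probability at least $r_j/(2nD_j)\ge1/(32m)$, which is $1/(64m)$ for each orientation.

An edge with $w_j<1$ has both endpoints of degree more than $D_j$. There are at most $2m/D_j$ such vertices, and they span at most $2m^2/D_j^2\le\eta m$ edges.
\end{proof}

\end{document}
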